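# Coresets for Vector Summarization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Ozer and Rus gave a deterministic algorithm that selects $O(N)$ out of $n$ weighted vectors in $\mathbb R^d$ and approximates their mean with squared error at most $1/N$ times the variance. We prove their theorem, for their algorithm, from one telescoping inequality and one identity. The proof quotes no convergence theorem. We then show that the lifting to a higher dimension and the Frank–Wolfe procedure can be dropped altogether. A direct greedy rule, with a proof of a few lines, needs only $\lceil N\rceil$ vectors. Both proofs allow the variance to be replaced by the squared mean distance to the mean, which can be arbitrarily smaller.

## 1 Introduction

Many summaries of a large network are averages of vectors. If each meeting between two users is recorded as a sparse vector, then the mean of a user's records shows whom that user meets most. This mean may be dense and expensive to store. A *coreset* replaces it by a weighted mean of a few records.

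The main theorem of Feldman, Ozer and Rus [FOR17, Theorem 1] states that their algorithm Coreset finds such a summary of size $O(1/\varepsilon)$, with squared error at most $\varepsilon$ times the variance. The algorithm lifts the input to a sphere, runs the Frank–Wolfe method there, and converts the resulting weights back. Their proof quotes the convergence of Frank–Wolfe and spends most of its length on the conversion.

This paper gives: (1) a short, self-contained proof of that theorem; (2) a simpler algorithm with the same guarantee and a still shorter proof; (3) three examples that delimit these results. One example shows that a line of the pseudocode in [FOR17] must be read as the Frank–Wolfe step that their proof analyzes, since the theorem fails under the literal reading.

**Theoretical Contribution:** Let $x$ be the mean distance from the input vectors to their mean. We bound the squared error by $\varepsilon x^2$, which is at most $\varepsilon$ times the variance. A bound of this order is an intermediate step in [FOR17], so we recover what their proof yields as well as what their theorem states. The original algorithm reaches the bound with $\lceil 32/\varepsilon\rceil$ vectors. The new one needs $\lceil 1/\varepsilon\rceil$, and this constant is optimal.

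### 1.1 Solution Overview

**The error is a ratio:** Center the input at its mean and postpone the normalization of the weights. The error is then $z/W$, where $z$ is the weighted sum of the selected vectors and $W$ is their total weight.

**With lifting:** Up to scaling, the last iterate of the original algorithm is exactly the vector $(z,\,x(W-1))$. Once this vector is short, $z$ is small and $W$ is close to $1$, which is all we need.

**Without lifting:** Give each selected vector the reciprocal of its length as its weight, so that $z$ is a sum of unit vectors. By averaging, some vector always decreases $\|z\|^2-2xW$ by at least $1$. After $N$ steps, completing a square gives $\|z\|/W\le x/\sqrt N$. Neither $z$ nor $W$ has to be estimated separately.

### 1.2 Related Work

The proof in [FOR17] relies on Clarkson's analysis of the Frank–Wolfe method [Cla10]. It splits the error into an optimization term and a normalization term, and bounds the latter as a product of two further estimates. One of these already reads $W$ off the last coordinate. Maalouf, Jubran, Tukan and Feldman [MJTF20] obtain size $128/\varepsilon$ with a different lifting, again using [Cla10]; see also the survey [MJF21]. They control the weighted sum and the total weight separately, as we do for the original algorithm.

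For equal weights, the variance bound is classical. Existence follows from Maurey's sampling argument [Pis81]. A deterministic version repeatedly adds the centered vector that keeps the running sum shortest, so that its squared length grows by at most the variance in each step. This is the greedy argument of Jones [Jon92] and Barron [Bar93]. Har-Peled and Robson [HR24] derandomize sampling in linear time for unweighted input. Our telescoping of squared norms comes from this tradition and from Novikoff's analysis of the perceptron [Nov62].

Scaling vectors to unit length, to get errors in terms of a sum of norms, is used by Campbell and Broderick [CB17, CB18], whose weights need not sum to one. The inequality with constant $1$ in our second result can also be extracted from the geodesic ascent analysis of [CB18], by lifting the centered input to a height that tends to zero. What we have not found elsewhere is the selection rule of Algorithm 2 and its proof.

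These approaches fall into two groups. (1) The weighted constructions go through the convergence analysis of an optimization method, and the proofs below are shorter. (2) The equal-weight greedy argument is already minimal, and we do not claim to shorten it. However, it proves less: it says nothing about the output of Coreset, which is the subject of the theorem, and equal weights cannot achieve the error $\varepsilon x^2$ (Section 5).

## 2 Problem Statement

Let $D^n$ be the set of vectors in $[0,1]^n$ whose entries sum to $1$. Norms are Euclidean and sums run over $i\in\{1,\dots,n\}$. For $P=\{p_1,\dots,p_n\}\subseteq\mathbb R^d$ and $u\in D^n$, define

$$
\bar p=\sum_i u_ip_i,\qquad y_i=p_i-\bar p,\qquad x=\sum_i u_i\|y_i\|,\qquad \mathrm{var}_u=\sum_i u_i\|y_i\|^2 .
$$

Then $\sum_i u_iy_i=0$, and $x^2\le \mathrm{var}_u$ by the Cauchy–Schwarz inequality.

**Problem 1.** *Given $P$, $u$ and $N\ge1$, deterministically compute $w\in D^n$ with $O(N)$ non-zero entries such that $\hat p=\sum_i w_ip_i$ satisfies $\|\bar p-\hat p\|^2\le \mathrm{var}_u/N$.*

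Like [FOR17, Theorem 1], this is an off-line problem. We do not discuss the streaming application.

## 3 Coreset Algorithms

Both algorithms begin by computing $\bar p$, the vectors $y_i$, and $x$. Ties are broken by any fixed rule. Each algorithm takes $O(nd/\varepsilon)$ time.

### 3.1 The original algorithm

**Overview of Algorithm 1:** This is Algorithm 2 of [FOR17], where $\alpha$ is a sufficiently large constant. Lines 2–3 lift the input to the unit sphere and shift it. Lines 4–7 are the Frank–Wolfe method. Lines 8–9 convert the weights back.

> **Algorithm 1: Coreset$(P,u,\varepsilon)$**
>
> 1. If $x=0$, give weight $1$ to some $p_i=\bar p$ and return.
> 2. Set $r_i\gets\|(y_i,x)\|$ for every $i$, and $v\gets\sum_i u_ir_i$.
> 3. Set $h_i\gets (y_i,x)/r_i-(0,\dots,0,x/v)$ for every $i$, and $H\gets\{h_1,\dots,h_n\}$.
> 4. Select any $c_1\in H$, and set $\beta\gets\lceil\alpha/\varepsilon\rceil$.
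> 5. For $t\gets1$ to $\beta-1$:
> 6. $\quad$ Select $h\in H$ that minimizes $\langle c_t,h\rangle$.
> 7. $\quad$ Set $c_{t+1}\gets$ the point of the segment $[c_t,h]$ nearest to the origin.
> 8. Write $c_\beta=\sum_i w'_ih_i$, where $w'\in D^n$ is supported on the at most $\beta$ selected indices.
> 9. Set $a_i\gets vw'_i/r_i$ for every $i$, and return $w=a/\sum_i a_i$.

We added Line 1 to avoid division by zero, and corrected evident misprints in the conversion of the weights. Line 6 is the Frank–Wolfe step, which is the step invoked in the proof of [FOR17]. Their pseudocode words it as taking the point of $H$ farthest from $c_t$. The two rules agree when all vectors in $H$ have the same norm, but in general only the Frank–Wolfe rule is correct; see Section 5.

### 3.2 A direct algorithm

**Overview of Algorithm 2:** The algorithm maintains weights $a$ and the sum $z=\sum_i a_iy_i$. Line 4 prefers vectors that are short and point against $z$. Line 5 moves $z$ by one unit in the selected direction.

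> **Algorithm 2: Direct-Coreset$(P,u,\varepsilon)$**
>
> 1. If $y_i=0$ for some $i$, give weight $1$ to $p_i$ and return.
> 2. Set $a\gets0\in\mathbb R^n$ and $z\gets0\in\mathbb R^d$.
> 3. Repeat $\lceil1/\varepsilon\rceil$ times:
> 4. $\quad$ Select $j$ that minimizes $\langle z,y_j\rangle+\|y_j\|$.
> 5. $\quad$ Set $a_j\gets a_j+1/\|y_j\|$ and $z\gets z+y_j/\|y_j\|$.
> 6. Return $w=a/\sum_i a_i$.

## 4 Correctness

Case (i) below is [FOR17, Theorem 1], with an explicit constant. The two cases are proved independently, and each one solves Problem 1.

**Theorem 1 (Coreset for the mean).** *Let $u\in D^n$ be a distribution over $P=\{p_1,\dots,p_n\}\subseteq\mathbb R^d$, and let $N\ge1$. Let $w$ be the output of either*

*(i) Coreset$(P,u,1/N)$, with any constant $\alpha\ge32$, or*

*(ii) Direct-Coreset$(P,u,1/N)$.*

*Then $w\in D^n$ has at most $\lceil\alpha N\rceil$ non-zero entries in case (i), and at most $\lceil N\rceil$ in case (ii). In both cases $\hat p=\sum_i w_ip_i$ satisfies*

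$$
\|\bar p-\hat p\|^2\le\frac{x^2}{N}\le\frac{\mathrm{var}_u}{N}.
$$

**Proof.** If the algorithm returns in Line 1, then $\hat p=\bar p$ and we are done. Otherwise $x>0$, and $a$ is non-negative, non-zero and supported on the selected indices. This gives $w\in D^n$ and the bounds on its support. With $z=\sum_i a_iy_i$ and $W=\sum_i a_i$, we have $\hat p-\bar p=z/W$. It remains to show that

$$
\frac{\|z\|}{W}\le\frac{x}{\sqrt N}. \tag{1}
$$

**Bound (1) in case (i):** We have $\sum_i u_ir_ih_i=(0,x)-(0,x)=0$, where the coefficients $u_ir_i$ are non-negative and not all zero. Hence the vector $h$ of Line 6 satisfies $\langle c_t,h\rangle\le0$. Moreover $\|h_i\|^2\le2$ for every $i$, because $\|y_i/r_i\|\le1$ and both $x/r_i$ and $x/v$ lie in $[0,1]$. The point $(tc_t+h)/(t+1)$ lies on the segment of Line 7, so

$$
(t+1)^2\|c_{t+1}\|^2\le\|tc_t+h\|^2\le t^2\|c_t\|^2+2 .
$$

Summing over $t$ and using $\|c_1\|^2\le2$ gives $\|c_\beta\|^2\le2/\beta\le1/(16N)$.

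By Lines 3, 8 and 9,

$$
v\,c_\beta=\sum_i a_i\,(y_i,x)-(0,x)=\big(z,\;x(W-1)\big). \tag{2}
$$

Since $v\le\sum_i u_i(\|y_i\|+x)=2x$, this vector has norm at most $x/(2\sqrt N)$. Its first $d$ coordinates give $\|z\|\le x/(2\sqrt N)$, and its last coordinate gives $W\ge1/2$. This proves (1).

**Bound (1) in case (ii):** For every vector $z$, the $u$-weighted average of $\langle z,y_i\rangle+\|y_i\|$ is $x$. Hence the index $j$ of Line 4 satisfies $\langle z,y_j\rangle\le x-\|y_j\|$, and

$$
\Big\|z+\frac{y_j}{\|y_j\|}\Big\|^2-\|z\|^2=\frac{2\langle z,y_j\rangle}{\|y_j\|}+1\le\frac{2x}{\|y_j\|}-1 .
$$

Over the $\lceil N\rceil$ iterations, the terms $1/\|y_j\|$ add up to $W$. The final $z$ therefore satisfies

$$
\|z\|^2\le2xW-N\le\frac{x^2W^2}{N},
$$

where the last inequality is $(xW-N)^2\ge0$. This proves (1). $\blacksquare$

## 5 Examples

These examples support the claims made about Theorem 1 in Sections 1 and 3. Its proof does not use them.

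**The constant in case (ii) is optimal:** Let $P$ be the standard basis of $\mathbb R^n$ and let $u$ be uniform, so that $x^2=\mathrm{var}_u=1-1/n$. If $w\in D^n$ has at most $N$ non-zero entries, then the Cauchy–Schwarz inequality gives

$$
\|\bar p-\hat p\|^2=\|w\|^2-\frac1n\ge\frac1N-\frac1n .
$$

As $n\to\infty$, the ratio of the right-hand side to $\mathrm{var}_u/N$ tends to $1$.

**Equal weights do not suffice:** Fix an integer $m\ge1$ and let $\eta=1/(2m)$. Take $P=\{0,1\}$ and $u=(1-\eta,\eta)$. Then $\bar p=\eta$, $x=2\eta(1-\eta)$ and $\mathrm{var}_u=\eta(1-\eta)$, so $x^2/\mathrm{var}_u\to0$ as $m\to\infty$. An unweighted average of at most $m$ input points, with repetitions allowed, is either $0$ or at least $2\eta$. Its squared error is thus at least $\eta^2\ge x^2/4$. For $N>4$, no sample size that depends only on $N$ can guarantee the error $x^2/N$.

**The farthest-point rule fails:** Let $P=\{-2,-1,3\}$ with uniform $u$, so that $\bar p=0$ and $x=2$. Run Algorithm 1 from $c_1=h_1$, but let Line 6 select the point farthest from $c_t$.

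The points $h_1,h_2,h_3$ lie in this order on a circular arc shorter than a half circle. So $h_2$ is strictly inside the disc with diameter $I=[h_1,h_3]$. If this disc has center $o$ and radius $R$, then every $c\in I$ satisfies

$$
\|c-h_2\|<\|c-o\|+R=\max\{\|c-h_1\|,\|c-h_3\|\}.
$$

Thus $h_2$ is never selected. The iterate $c_2$ is the point of $I$ nearest to the origin, and $c_t=c_2$ for all $t\ge2$. In particular, the output is the same for every $\beta\ge2$.

Suppose that this output had zero error. By (2), the first coordinate of $c_2$ would vanish. Then $c_2$ is not an endpoint of $I$, so it is orthogonal to $h_3-h_1$. The second coordinate of $h_3-h_1$ is $2/\sqrt{13}-2/\sqrt8\ne0$, which forces $c_2=0$. But $\sum_i u_ir_ih_i=0$ with positive coefficients, so the origin is interior to the triangle $h_1h_2h_3$ and does not lie on $I$. The error is therefore a positive constant, and its square exceeds $\mathrm{var}_u/N$ for large $N$.

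## 6 Conclusion

The coreset theorem of [FOR17] follows from a telescoping inequality and the identity (2), with no splitting of the error and no external result. If the algorithm may be changed, weighting each selected vector by its reciprocal distance to the mean removes the lifting and the line search as well. The same error is then achieved by $\lceil N\rceil$ vectors.
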